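# Sharp Total Variation Convergence of the Poisson-Gaussian Mixture Process at a Growing Number of Locations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Poisson-Gaussian Mixture Process (POGAMP) of Gonçalves, Prates and Aguilar imposes a family of distributions $f$ at the points of a Poisson process and completes the field with a Gaussian process. Their convergence theorem asserts that, at a fixed set of locations, its law tends weakly to $f$ as the intensity $\lambda$ grows. We show that this requires further hypotheses, and prove a much stronger conclusion when the Gaussian process is Matérn with smoothness $\nu$ and $f$ comes from a smooth transformation of Matérn fields of that smoothness. At $r$ evenly spread locations in dimension $d$, the total variation distance to $f$ tends to zero whenever $\lambda\gg r^{1+d/(4\nu)}$. Under a growth condition on the transformation, it is at most a constant times $\min\{1,\sqrt r\,(r/\lambda)^{2\nu/d}\}$. Matching lower bounds for Gaussian copula models show that the rate and the threshold are sharp for every $d$ and $\nu$.

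## 1 Introduction

Geostatistical data are often skewed or heavy tailed, and a common remedy is to pass Gaussian processes (GPs) through a nonlinear map. De Oliveira et al. (1997) transform a single GP, which amounts to a Gaussian copula, and Palacios and Steel (2006) combine two. Genton and Zhang (2012) add independent variables at every location in order to restore identifiability.

Gonçalves et al. (2022) take another route. Their POGAMP follows a chosen family $f$ at the points of a latent Poisson process, and a conditioned GP elsewhere. It is justified by their Theorem 2, which states that its finite-dimensional distributions (FDDs) converge weakly to $f$ as the intensity grows. That statement has no rate, does not compare densities, and keeps the number $r$ of locations fixed. It therefore cannot say how many latent points are needed for a data set of size $r$ to have nearly the same likelihood under the POGAMP as under $f$. It also fails in the generality claimed, as Proposition 1 below shows.

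The closest quantitative results concern kriging errors. Tuo and Wang (2020) bound these errors under a misspecified Matérn covariance, and Bevilacqua and Araya (2026) study the asymptotic optimality of kriging for transformed Gaussian fields. At matched smoothness $\nu$, the kriging error has order $\lambda^{-\nu/d}$. A bound of this kind does not control total variation, and the true distance between the laws turns out to be of the order of its square. To our knowledge, no total variation bound or rate was previously available for the POGAMP.

For the class of models in Definition 2, this paper establishes that: (1) the FDDs converge in total variation, at rate $\lambda^{-2\nu/d}$ under a growth condition; (2) convergence persists for $r=o(\lambda^{4\nu/(4\nu+d)})$ evenly spread locations; (3) neither the rate nor this range can be improved.

The proofs adapt several known ideas. Gaussian integration by parts was used by Bally and Talay (1996) to obtain weak error rates for non-smooth test functions. The localization of kriging weights is the screening effect (Stein, 2002). Our version combines energy decay as in Hangelbroek et al. (2010), a scattered zeros inequality as in Narcowich et al. (2005), and the duality argument of Schaback (1999). We also use the finite range decomposition of Bauerschmidt (2013) and, for the lower bound, generalized quadratic variations (Istas and Lang, 1997).

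Section 2 states and discusses the results. Appendix A contains the proofs and Appendix B gives examples.

## 2 Convergence of the POGAMP in total variation

### 2.1 The process and the class of $f$ distributions

Let $S\subset\mathbb R^d$, $d\ge1$, be compact, and let $D$ be a compact subset of its interior. Fix $\nu>0$ and put $m=\nu+d/2$. By a *Matérn field* we mean a continuous centered stationary GP with covariance
$$K(t)=(2\pi)^{-d}\int e^{i\xi\cdot t}(\kappa^2+|\xi|^2)^{-m}\,d\xi,\qquad \kappa>0 .$$
The base GP $G$ is the Matérn field with $\kappa=1$. Any Matérn base with constant mean reduces to this one by affine changes of the locations and the values.

**Definition 1. The POGAMP** (Gonçalves et al., 2022). Let $N$ be a Poisson process on $S$ with intensity function $\lambda(\cdot)$. Given $N$, the values of $Y$ on $N$ have distribution $f$. Given $N$ and these values, $Y$ has the law of $G$ conditioned to take them on $N$.

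Suppose that $f$ is the family of FDDs of a field $X$, and take $X,G,N$ independent. Let $I_Ng$ be the kriging interpolant of a function $g$ on $N$ under the covariance of $G$. Define the finitely supported signed measure $e_s$ by $e_s(g)=I_Ng(s)-g(s)$. By Gaussian conditioning, the POGAMP is realized by
$$Y(s)=G(s)+I_N(X-G)(s)=X(s)+e_s(X-G).\tag{1}$$
We write $\sigma_s^2=\operatorname{Var}(e_s(G)\mid N)$ for the kriging variance, and $Y_R,X_R$ for the values at $S_R=\{s_1,\dots,s_r\}$.

Some restriction on $f$ is unavoidable, even for weak convergence.

**Proposition 1. Failure of convergence.** *Let $S=[0,1]$, $\nu=1/2$, $s\in(0,1)$ and $\lambda(\cdot)\equiv\lambda\to\infty$. Let $X(t)=\phi(W(t),Z_t)$, where $\phi$ is continuous, $W$ is a continuous GP, and the $Z_t$ are i.i.d. random vectors independent of $W$. If $X(s)$ has finite variance and $E\operatorname{Var}(X(s)\mid W(s))>0$, then $Y(s)$ does not converge in distribution to $X(s)$.*

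This covers independent standard normal variables, which meet all the hypotheses of Gonçalves et al. (2022, Theorem 2). It also covers the skew-normal, Student-$t$ and skew-$t$ families of their Appendix B, when the variance is finite. Their proof applies path continuity to a process that changes with $\lambda$, at a step that needs continuity uniformly in $\lambda$.

**Definition 2. Smooth and regular families.** Let $W_1,\dots,W_k$ be independent Matérn fields with smoothness $\nu$ and arbitrary values of $\kappa$. The family $f$ of FDDs of
$$X(s)=\Psi(W_1(s),\dots,W_k(s))$$
is *smooth* if $\Psi\in C^\infty(\mathbb R^k)$ and $\partial_1\Psi>0$. It is *regular* if, in addition, $1/\partial_1\Psi$ and each derivative of $\Psi$ are bounded by functions of the form $Ce^{C|w|}$.

The variances of the latent fields are absorbed in $\Psi$.

### 2.2 Rate of convergence of the finite-dimensional distributions

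**Theorem 1. Convergence in total variation.** *Let $f$ be regular. There is a constant $C$ with the following property. If $\lambda(s)\ge\lambda\ge1$ on $S$, and $s_1,\dots,s_r\in D$ have mutual distances at least $\Delta\in(0,1]$, then*
$$d_{TV}(Y_R,X_R)\le C\sqrt r\,(\lambda\Delta^d)^{-2\nu/d}.$$

The constant depends only on $S$, $D$, $\nu$, $\Psi$ and the values of $\kappa$. As in the original theorem, the intensity needs no upper bound. For fixed locations the rate is $\lambda^{-2\nu/d}$, and for $\Delta\asymp r^{-1/d}$ it is
$$\rho=\sqrt r\,(r/\lambda)^{2\nu/d}.$$
Convergence itself needs no growth condition.

**Corollary 1.** *Let $f$ be smooth, or a mixture of smooth families over a random parameter. For intensities and locations as in Theorem 1, $d_{TV}(Y_R,X_R)\to0$ whenever $\sqrt r\,(\lambda\Delta^d)^{-2\nu/d}\to0$.*

Two lemmas drive the proof. The first says that independent, nearly centered perturbations change a product law only at second order. Throughout, $|\cdot|$ is the Euclidean norm of a vector, matrix or tensor.

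**Lemma 1.** *Let $Z\sim N_r(0,I)$, and let $\psi_i:\mathbb R\to\mathbb R$ be smooth with $\psi_i'>0$. Let $u_i:\mathbb R\to\mathbb R$ and $v:\mathbb R^r\to\mathbb R^r$ be random smooth maps, jointly independent of $Z$, with $u_1,\dots,u_r$ mutually independent. Evaluate $\psi_i,u_i$ and their derivatives at $Z_i$, and $v$ and its derivatives at $Z$. Suppose that*
$$\Lambda_i=1+|Z_i|+\frac1{\psi_i'}+|\psi_i''|+|\psi_i'''|,\qquad U_i=\sum_{l=0}^3|u_i^{(l)}|,\qquad V_i=\sum_{l=0}^2|\nabla^lv_i|$$
*have moments of all orders, and put $\bar u_i=E[u_i\mid Z]$ and $\bar u_i'=E[u_i'\mid Z]$. Then, for absolute constants $b$ and $C$,*
$$d_{TV}(\psi+u+v,\psi)^2\le C\sum_{i=1}^rE\Big[\Lambda_i^b\big(U_i^4+U_i^8+\bar u_i^2+(\bar u_i')^2+V_i^2\big)\Big].\tag{2}$$

The second lemma quantifies screening for Poisson designs, with no logarithmic loss. Put $h=\lambda^{-1/d}$ and $\beta=\nu+d/4$. For a random variable, $O(x)$ means that its $L^p$ norm is at most $C_px$ for every $p<\infty$. Fix a smooth $\chi$ equal to $1$ on $B(0,1)$ and supported in $B(0,2)$, and let $\chi_{s,a}=\chi((\cdot-s)/a)$. For a finite signed measure $\mu$, define
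$$\|\mu\|_{-l,a}^2=\sup\{\mu(g)^2:\|g(a\,\cdot)\|_{H^l}\le1\}=\frac{a^d}{(2\pi)^d}\int\frac{|\hat\mu(\xi)|^2}{(1+a^2|\xi|^2)^{l}}\,d\xi ,$$
where $H^l$ is the Sobolev space on $\mathbb R^d$.

**Lemma 2.** *If $\lambda(\cdot)\ge\lambda\ge1$, then $\sigma_s=O(h^\nu)$ and*
$$\|e_s\|_{-m,a}=O\big((h/a)^\nu\big),\qquad \|e_s\|_{-2m,a}+\|(1-\chi_{s,a})e_s\|_{-m,a}=O\big((h/a)^{\nu+\beta}\big),$$
*uniformly in $s\in D$ and $0<a\le1$.*

### 2.3 Sharpness

**Theorem 2. Exact order and threshold.** *Let $k=1$, let $D$ be a cube, let $S_R=D\cap\Delta\mathbb Z^d$, and suppose that $\lambda\le\lambda(s)\le C_0\lambda$ on $S$.*

*(i) If $f$ is regular and $\Psi'\not\equiv1$, there are $c,C>0$ such that, for all sufficiently large $r$ and $\lambda$,*
$$c\min\{1,\rho\}\le d_{TV}(Y_R,X_R)\le C\min\{1,\rho\}.$$

*(ii) If $f$ is smooth and $\{\Psi'=1\}$ has empty interior, then $d_{TV}(Y_R,X_R)\to1$ whenever $\lambda\to\infty$ and $\rho\to\infty$.*

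The case $\Psi'\equiv1$ has to be excluded, because it contains the base GP itself, for which the distance is zero. Part (i) applies to every regular copula model with non-normal marginals.

### 2.4 Model specification

In the setting of Theorem 2(i), the POGAMP and $f$ become indistinguishable from $r$ observations if and only if
$$\lambda/r^{1+d/(4\nu)}\to\infty .$$
In the plane this reads $\lambda\gg r^2$ for the exponential covariance and $\lambda\gg r^{4/3}$ for $\nu=3/2$. A POGAMP with fewer latent points than observations should thus be interpreted as a model distinct from $f$.

The hypotheses of Theorem 1 are sufficient, and we do not claim that they are necessary. Boundary locations, unequal smoothness parameters and non-smooth transformations are not treated. The lower bound is proved only for $k=1$ and gridded locations.

## Appendix A. Proofs

We write $x\lesssim y$ for $x\le Cy$. Constants never depend on $r$, $\Delta$, $\lambda$ or the locations.

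### Proof of Proposition 1

With probability tending to one, $s$ has neighbors $x_-<s<x_+$ in $N$. Since $G$ is Markov, the only nonzero kriging weights are
$$\frac{\sinh(x_+-s)}{\sinh(x_+-x_-)}\quad\text{and}\quad\frac{\sinh(s-x_-)}{\sinh(x_+-x_-)} .$$
The pair $\lambda(s-x_-,x_+-s)$ converges in law to two independent exponential variables. Hence the weights converge in law to $(U,1-U)$, with $U$ uniform on $[0,1]$, and $\sigma_s\to0$ in probability. It follows that
$$Y(s)\xrightarrow{d}U\phi(W(s),Z)+(1-U)\phi(W(s),Z'),$$
where $Z,Z'$ are copies of $Z_s$ and $U,W,Z,Z'$ are independent. Given $W(s)$, the limit has the same mean as $X(s)$ and $2/3$ of its variance. Its total variance is therefore smaller than that of $X(s)$. ∎

### Proof of Lemma 1

Let $\Xi_i$ be the $i$-th summand in (2), with $b$ sufficiently large, and let $\Xi=\sum_i\Xi_i$. We may assume $\Xi\le1$. For a vector field $y$, put $\nabla^*y=z\cdot y-\operatorname{div}y$. Under the standard Gaussian measure (Nualart, 2006, Section 1.3),
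$$E[y\cdot\nabla g]=E[g\,\nabla^*y],\qquad E(\nabla^*y)^2\le E|y|^2+E|\nabla y|^2 .\tag{3}$$
Fix a smooth $\omega_0:[0,\infty)\to[0,1]$ equal to $1$ near $0$ and to $0$ on $[4^{-4},\infty)$. Test functions $g$ are smooth and compactly supported.

**(a) Removal of $v$.** For $t\in[0,1]$, let $T_t=\psi+u+tv$, and define
$$P=\operatorname{diag}(u_i'/\psi_i'),\qquad Q=\operatorname{diag}(1/\psi_i')\nabla v,\qquad \tilde v=(v_i/\psi_i')_i .$$
Then $\nabla T_t=\operatorname{diag}(\psi_i')(I+P+tQ)$. Put $\omega=\omega_0(\sum_iP_{ii}^4+|Q|^2+|\tilde v|^2)$, so that $E(1-\omega)\lesssim\Xi$.

On the support of $\omega$, the matrix $I+P+tQ$ has an inverse of operator norm at most $2$. The field $y=\omega(I+P+tQ)^{-1}\tilde v$ satisfies $(\nabla T_t)y=\omega v$. By (3),
$$\frac d{dt}E[\omega g(T_t)]=E[g(T_t)\nabla^*y].$$
Let $p_*=\max_i|P_{ii}'|$. On the support of $\omega$ we have $|\tilde v|\le1$ and $|\nabla\omega|\lesssim p_*+|\nabla Q|+|\nabla\tilde v|$. Also, $\sum_j|(\partial_jP)x|^2\le p_*^2|x|^2$ for every vector $x$. Differentiating the inverse matrix, and using $p_*^2|\tilde v|^2\le p_*^4+|\tilde v|^2$ on that support, gives
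$$|y|^2+|\nabla y|^2\lesssim|\tilde v|^2+|\nabla\tilde v|^2+|\nabla Q|^2+\sum_i(P_{ii}')^4 .$$
The right side has expectation $\lesssim\Xi$. Hence $d_{TV}(T_1,T_0)\lesssim\Xi^{1/2}$.

**(b) One coordinate.** Drop the index $i$. Now let $T_t=\psi+tu$, with law $\pi_t$, and let $\omega=\omega_0((u'/\psi')^4)$. On the support of $\omega$ we have $T_t'\ge\psi'/2$. Taylor's formula and (3) give
$$E[\omega g(T_t)]-E[\omega g(T_0)]=tE\big[g(T_0)\nabla^*(\omega u/\psi')\big]+\int_0^t(t-x)E[g(T_x)\Theta_x]\,dx,$$
where $\Theta_x=\nabla^*\big(\nabla^*(\omega u^2/T_x')/T_x'\big)$. By the product rule,
$$|\Theta_x|+|\nabla^*((1-\omega)u/\psi')|+(1-\omega)\lesssim\Lambda^{b/2}(U^2+U^4).$$
Since $\nabla^*(u/\psi')$ is linear in $(u,u')$,
$$\big|E[\nabla^*(u/\psi')\mid Z]\big|\lesssim\Lambda^{b/2}(|\bar u|+|\bar u'|).$$
Put $\bar\pi=\int_0^1\pi_x\,dx$. As $T_0$ is a function of $Z$, the Cauchy–Schwarz inequality yields
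$$|\pi_t(g)-\pi_0(g)|^2\lesssim\Xi_i\,(\pi_t+\pi_0+\bar\pi)(g^2).$$
Let $p_0,p_1,\bar p$ be densities of $\pi_0,\pi_1,\bar\pi$ with respect to a common measure. Use the last inequality at $t=1$, and also averaged over $t$. By duality in $L^2$,
$$\int\frac{(p_1-p_0)^2}{p_0+p_1+\bar p}+\int\frac{(\bar p-p_0)^2}{p_0+\bar p}\lesssim\Xi_i .$$
Where $\bar p\le2(p_0+p_1)$, the function $(\sqrt{p_1}-\sqrt{p_0})^2$ is at most three times the first integrand. Elsewhere it is at most $\bar p/2$, and so at most three times the second. The squared Hellinger distance between $\pi_1$ and $\pi_0$ is thus $\lesssim\Xi_i$.

Both $\psi+u$ and $\psi$ have independent coordinates, and squared Hellinger distance is subadditive over products. Therefore $d_{TV}(\psi+u,\psi)^2\lesssim\Xi$. Together with (a), this proves (2). ∎

### Proof of Lemma 2

Choose $a_0\le1$ with $B(s,2a_0)\subset S$ for all $s\in D$. It suffices to treat $a\le a_0$. Indeed, for $a\in[a_0,1]$ the norms are comparable to those at scale $a_0/2$, and $1-\chi_{s,a}=(1-\chi_{s,a})(1-\chi_{s,a_0/2})$. Put
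$$\ell=\min\Big\{1,\ a^{-1}\sup_{t\in B(s,a)}\operatorname{dist}(t,N)\Big\}.$$
A covering argument and the Poisson void probabilities give
$$P(\ell>x)\lesssim x^{-d}\exp(-c(xa/h)^d),\qquad 0<x<1.\tag{4}$$

Change coordinates so that $B(s,a)$ becomes $B(0,1)$. Let $A=(a^2-\nabla\cdot\nabla)^m$ and $\|g\|_A^2=(Ag,g)$, and let $\mathcal V$ be the space of functions in $H^m$ that vanish on $N$. Then $g-I_Ng$ is the $A$-orthogonal projection of $g$ onto $\mathcal V$, and
$$|e_s(g)|\le a^{-\nu}\sigma_s\|g\|_A\le a^{-\nu}\sigma_s\|g\|_{H^m}.\tag{5}$$
Away from the origin, the convolution kernel of $A$ is a constant multiple of $(a/|t|)^{m+d/2}\mathcal K_{m+d/2}(a|t|)$, with $\mathcal K$ the modified Bessel function. It is therefore bounded by $C|t|^{-d-2m}$, uniformly in $a$.

**(a) Growth.** We claim that, if $\ell\le\ell_0$ for a small constant $\ell_0$, every $u\in\mathcal V$ satisfies
$$\|\chi u\|_{H^m}+\int|u(t)|(1+|t|)^{-d-2m}dt\lesssim\|u\|_A .\tag{6}$$
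Normalize $\|u\|_A=1$ and let $n_0=\lfloor\nu\rfloor+1$, so that $\nu<n_0<2m$. The part of $u$ with frequencies $|\xi|>1$ is bounded in $H^m$. By Cauchy–Schwarz, the remaining part has bounded derivatives of every order at least $n_0$.

Let $p$ be the Taylor polynomial at $0$, of degree $n_0-1$, of this remaining part. Then $|u-p|\lesssim(1+|t|)^{n_0}$ and $\|\chi(u-p)\|_{H^m}\lesssim1$. In particular, $p$ is bounded on $N\cap B(0,2)$, which comes within $\ell_0$ of every point of $B(0,1)$. For small $\ell_0$ this bounds the coefficients of $p$, and (6) follows.

By (6) and the Sobolev embedding, $\sigma_s\lesssim a^\nu$ when $\ell\le\ell_0$. This holds for every $a\le a_0$, and $\sigma_s$ is bounded. So (4) gives $\sigma_s=O(h^\nu)$, and (5) gives the bound on $\|e_s\|_{-m,a}$.

**(b) Scattered zeros.** If $\ell\le\ell_0$ and $\phi\in\mathcal V$ is supported in $B(0,1)$, then
$$\|\phi\|_{L^2}\lesssim\ell^m\|\phi\|_A,\qquad\|\phi\|_{H^{m-1/2}}\lesssim\ell^{1/2}\|\phi\|_A.\tag{7}$$
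To see this, dilate so that every point of $\mathbb R^d$ is within $\delta$ of a zero of $\phi$. The Hölder embedding, summed over unit cubes, gives $\|\phi\|_{L^2}\lesssim\delta^{\min(1,\nu)/2}\|\phi\|_{H^m}$. For a small fixed $\delta$, the $L^2$ part of the right side can be absorbed, which leaves the homogeneous seminorm. Undoing the dilation gives the first inequality, and interpolation gives the second.

**(c) Energy decay.** Suppose either that $\|g\|_{H^{2m}}\le1$, or that $g=(1-\chi)g_1$ with $\|g_1\|_{H^m}\le1$. In both cases, $\|g\|_A+\|Ag\|_{L^2(B(0,1/2))}\lesssim1$. We claim that
$$|e_s(g)|\lesssim a^{-\nu}\sigma_s\ell^m.\tag{8}$$
By (5), we may assume $\ell\le\ell_0$. Let $u=g-I_Ng$, so that $\|u\|_A\lesssim1$, and let $n=\lceil2m\rceil$. Fix smooth cutoffs $\zeta_0,\dots,\zeta_n$ supported in $B(0,1/2)$, with $\zeta_0(0)=1$ and $\zeta_{l+1}=1$ near the support of $\zeta_l$. Since $\zeta_l^2u\in\mathcal V$,
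$$\|\zeta_lu\|_A^2=([A,\zeta_l]\zeta_{l+1}u,\zeta_lu)+(Ag,\zeta_l^2u)-(A((1-\zeta_{l+1})u),\zeta_l^2u).$$
The symbol of $A$ has gradient bounded by $C(1+|\xi|)^{2m-1}$. By Peetre's and Young's inequalities, the commutator therefore maps $H^{m-1}$ to $H^{-m}$, uniformly in $a$. By (6) and the kernel bound, the last two terms are at most $C\|\zeta_lu\|_{L^2}$. Now (7) gives
$$\|\zeta_lu\|_A\lesssim\ell^{1/2}\|\zeta_{l+1}u\|_A+\ell^m .$$
Also $\|\zeta_nu\|_A\lesssim1$ by (6), so iteration yields $\|\zeta_0u\|_A\lesssim\ell^m$. Since $e_s(g)=-u(0)=e_s(\zeta_0u)$, inequality (5) proves (8).

Finally, $\beta<m$, so (4) with $x=(h/a)^{\beta/m}$ gives $\ell^m=O((h/a)^\beta)$ for $a>h$. This bound is trivial for $a\le h$. Inserting it in (8) completes the proof. ∎

### Proof of Theorem 1

**(a) Decomposition into scales.** Put $W_0=G$, $\mathbf W=(W_0,\dots,W_k)$ and $F(w)=\Psi(w_1,\dots,w_k)-w_0$. Then $\Gamma:=F(\mathbf W)=X-G$.

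Let $\varphi\ge0$ be an even Schwartz function with Fourier transform supported in $[-\frac12,\frac12]$ and $\int_0^\infty a^{2m-1}\varphi(a)\,da=1$. Following Bauerschmidt (2013), write
$$(\kappa^2+|\xi|^2)^{-m}=\int_0^\infty a^{2m-1}\varphi\big(a\sqrt{\kappa^2+|\xi|^2}\big)\,da .$$
Put $a_j=2^{-j}$, and split the integral over $[1,\infty)$ and the intervals $[a_j,2a_j]$, $j\ge1$. This realizes $\mathbf W=\sum_{j\ge0}\mathbf W^j$ as a sum of independent smooth stationary Gaussian layers. Denote their covariances by $\mathbf K^j=(K_0^j,\dots,K_k^j)$.

For a random smooth function $g$, write $g=O_a(x)$ if $a^{|\alpha|}\partial^\alpha g(t)=O(x)$ uniformly in $t$, for each multi-index $\alpha$. The Paley–Wiener theorem and scaling give, for $j\ge1$,
$$\operatorname{supp}K_l^j\subset \bar B(0,a_j),\qquad K_l^j=O_{a_j}(a_j^{2\nu}),\qquad K_l^j(0)\asymp a_j^{2\nu},\qquad K_l^j-K_0^j=O_{a_j}(a_j^{2\nu+2}).\tag{9}$$
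The last bound holds because, after scaling, $\kappa$ enters only through $a_j^2\kappa^2$. It follows that $\mathbf W^j=O_{a_j}(a_j^\nu)$. With $\gamma=\min(1,\nu)/2$, the partial sums satisfy
$$a_j^{|\alpha|}\partial^\alpha\mathbf W^{\le j}(t)=O(a_j^\gamma),\qquad|\alpha|\ge1.\tag{10}$$

Choose $q=a_J\in(\Delta/12,\Delta/6]$ and put $\varepsilon=(h/q)^\nu$. We may assume $\varepsilon\le1$, since the theorem is otherwise trivial. Let $\mathcal F_j$ be generated by the layers up to $j$, and define
$$\mathbf L=\mathbf W^{\le J},\qquad\mathbf H=\mathbf W-\mathbf L,\qquad\Gamma^{\rm lo}=E[\Gamma\mid\mathcal F_J],\qquad\Gamma^{\rm hi}=\Gamma-\Gamma^{\rm lo}.$$
The field $\mathbf H$ has dependence range $q$, and its components have standard deviations $\tau_l\asymp q^\nu$. Write $e_i=e_{s_i}$ and $\chi_i=\chi_{s_i,q}$. By (1), $q^{-\nu}Y(s_i)=\psi_i+u_i+v_i$, where
$$\psi_i=q^{-\nu}X(s_i),\qquad u_i=q^{-\nu}e_i(\chi_i\Gamma^{\rm hi}),\qquad v_i=q^{-\nu}e_i\big(\Gamma^{\rm lo}+(1-\chi_i)\Gamma^{\rm hi}\big).$$

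**(b) Reduction to Lemma 1.** The variables $Z_i=H_1(s_i)/\tau_1$ are independent standard normal. Let $\mathcal G_0$ be generated by $N$, $\mathcal F_J$ and all $H_l(s_i)$ with $l\ne1$, and let $\mathcal G=\mathcal G_0\vee\sigma(Z)$. With operations on vectors taken componentwise,
$$\mathbf H=\sum_i\mathbf c_i\,\mathbf H(s_i)+\mathbf H^\perp,\qquad\mathbf c_i=\tau^{-2}\sum_{j>J}\mathbf K^j(\cdot-s_i).$$
Here $\mathbf c_i$ is supported in $B(s_i,q)$, and $\mathbf H^\perp$ is independent of $\mathcal G$. The restrictions of $\mathbf H^\perp$ to the balls $B(s_i,2q)$ are mutually independent.

Given $\mathcal G_0$, regard $\psi_i,u_i,v$ as functions of $Z$, with the randomness of $u_i$ and $v$ coming from $\mathbf H^\perp$. They have the structure required in Lemma 1, with $\bar u_i=E[u_i\mid\mathcal G]$. Regularity gives $\Lambda_i=O(1)$. The remaining quantities are bounded by the next lemma.

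**Lemma 3.** *For any smooth $F$ whose derivatives grow at most exponentially,*
$$U_i=O(\varepsilon),\qquad V_i=O(\varepsilon^{1+\beta/\nu}),\qquad|\bar u_i|+|\bar u_i'|=O(\varepsilon^2).\tag{11}$$
*Moreover, with $\eta_i=q^{-\nu}e_i(\chi_i\mathbf H)$ and $\bar\eta_i=E[\eta_i\mid\mathcal G]$,*
$$u_i=\nabla F(\mathbf L(s_i))\cdot\eta_i+O(q^\gamma\varepsilon),\qquad\bar u_i=\nabla F(\mathbf L(s_i))\cdot\bar\eta_i+O(q^\gamma\varepsilon^2).\tag{12}$$

Apply Lemma 1 given $\mathcal G_0$ and average, using the convexity of total variation and Jensen's inequality. Since $\beta>\nu$, (11) yields $d_{TV}(Y_R,X_R)^2\lesssim r\varepsilon^4$. This is the assertion of the theorem. ∎

### Proof of Lemma 3

Let $n=\lceil2m\rceil$, and let $\mu$ be a deterministic, finitely supported measure on $S$. We use two elementary facts. First, if $g=O_a(x)$ and either $g$ or $\mu$ is supported in a given ball of radius $Ca$, then Sobolev duality gives
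$$\mu(g)=O(x\|\mu\|_{-n,a}).\tag{13}$$
Second, for cutoffs $\theta_z$ at scale $a$ with bounded overlap,
$$\sum_z\|\theta_z\mu\|_{-l,a}^2\lesssim\|\mu\|_{-l,a}^2,\qquad l\ge0.\tag{14}$$
At scale $1$, this is dual to $\|\sum_z\theta_zg_z\|_{H^l}^2\lesssim\sum_z\|g_z\|_{H^l}^2$, which is clear for integer $l$ and extends by interpolation.

Let $\Phi(w,x)=EF(w+\sqrt x\,Z')$, where $x\in[0,\infty)^{k+1}$ and $Z'$ is a standard normal vector. By the heat equation, $\Phi$ is smooth up to the boundary. Its derivatives grow at most exponentially in $w$, uniformly for bounded $x$.

**(a) Martingale bounds.** Let $\Gamma_0=E[\Gamma\mid\mathcal F_0]$, which is $O_1(1)$, and let $\Gamma_j=E[\Gamma\mid\mathcal F_j]-E[\Gamma\mid\mathcal F_{j-1}]$ for $j\geq1$. Let $x_j$ be the vector of variances of $\mathbf W-\mathbf W^{\le j}$, and let $\tilde E$ integrate over an independent copy $\tilde{\mathbf W}^j$ of $\mathbf W^j$. Then
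$$\Gamma_j=\tilde E\big[\mathbf g_j\cdot(\mathbf W^j-\tilde{\mathbf W}^j)\big],\qquad\mathbf g_j=\int_0^1\nabla_w\Phi\big(\mathbf W^{\le j-1}+y\mathbf W^j+(1-y)\tilde{\mathbf W}^j,x_j\big)dy .$$
By (10), $\mathbf g_j=O_{a_j}(1)$, and so $\Gamma_j=O_{a_j}(a_j^\nu)$.

Given $\mathcal F_{j-1}$, the field $\Gamma_j$ is centered and has dependence range $a_j$. Write $\mu(\Gamma_j)=\sum_z\mu(\theta_z\Gamma_j)$ with a lattice partition of unity at scale $a_j$. The terms split into a bounded number of conditionally independent families. The Marcinkiewicz–Zygmund and Minkowski inequalities, with (13) and (14), give
$$\mu(\Gamma_j)=O(a_j^\nu\|\mu\|_{-n,a_j}).\tag{15}$$
For $j=0$ this follows directly from (13). Since $n>m$, the Fourier expression of the norms gives
$$\sum_{j>J}a_j^{2\nu}\|\mu\|_{-n,a_j}^2\lesssim q^{2\nu}\|\mu\|_{-m,q}^2 .\tag{16}$$
By Burkholder's inequality,
$$\mu(\Gamma^{\rm hi})=O(q^\nu\|\mu\|_{-m,q}).\tag{17}$$

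Apply these bounds conditionally on $N$, and then use Lemma 2. We obtain $u_i=O(\varepsilon)$ and
$$v_i=O\Big(q^{-\nu}\sum_{j\le J}a_j^\nu(h/a_j)^{\nu+\beta}+(h/q)^{\nu+\beta}\Big)=O(\varepsilon^{1+\beta/\nu}).$$
For $j>J$, (10) also gives $\mathbf g_j-\nabla F(\mathbf L(s_i))=O_{a_j}(q^\gamma)$ on $B(s_i,Cq)$. So the martingale differences $\Gamma_j-\nabla F(\mathbf L(s_i))\cdot\mathbf W^j$ are $O_{a_j}(q^\gamma a_j^\nu)$ there. The same argument, applied to them with $\mu=\chi_ie_i$, proves the first part of (12).

**(b) Derivatives.** If $\mu$ is supported in a ball of radius $2q$, then (13), (17) and $\Gamma^{\rm lo}=O_q(1)$ give $\mu(F(\mathbf W))=O(\|\mu\|_{-m,q})$. The same holds with any derivative of $F$ in place of $F$. For $l\ge1$,
$$\partial_{Z_j}^l\Gamma=(\tau_1c_{j,1})^l\,(\partial_1^lF)(\mathbf W),$$
and mixed derivatives vanish because the $\mathbf c_j$ have disjoint supports. By (9), $\|c_{j,1}(q\,\cdot)\|_{H^m}\lesssim\sum_{j'>J}(a_{j'}/q)^\nu\lesssim1$. Since $H^m$ is an algebra, we have, conditionally on $N$,
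$$q^{-\nu}e_i(\partial^l_{Z_j}\Gamma)=O(\|\chi_je_i\|_{-m,q}).$$
For $j=i$ the left side is $u_i^{(l)}$, while $\partial_{Z_i}v_i=0$. For $j\ne i$ it is $\partial_{Z_j}^lv_i$. By (14),
$$\sum_{j\ne i}\|\chi_je_i\|_{-m,q}^2\lesssim\|(1-\chi_i)e_i\|_{-m,q}^2 .$$
Minkowski's inequality and Lemma 2 now give the bounds on $U_i$ and $V_i$.

**(c) Conditional mean.** Fix $i$, and for $j\ge J$ put
$$\mathbf c^{j}=\tau^{-2}\sum_{J<j'\le j}\mathbf K^{j'}(\cdot-s_i),\qquad B_j=\Phi\big(\mathbf L+\mathbf c^j\,\mathbf H(s_i),\ \tau^2(1-(\mathbf c^j)^2)\big).$$
The components of $\mathbf c^j$ lie in $[-1,1]$, so $B_j$ is well defined. We have $B_J=\Gamma^{\rm lo}$, and $B_j\to E[\Gamma\mid\mathcal G]$ on $B(s_i,2q)$. The difference $B_j-B_{j-1}$ is supported in $\bar B(s_i,a_j)$, where $\chi_i=1$. Hence
$$\bar u_i=q^{-\nu}\sum_{j>J}e_i(B_j-B_{j-1}).$$
Now $\mathbf c^j-\mathbf c^{j-1}=O_{a_j}((a_j/q)^{2\nu})$, $\mathbf H(s_i)=O(q^\nu)$ and $\tau^2=O(q^{2\nu})$. By the mean value theorem, $B_j-B_{j-1}$ and its derivative in $Z_i$ are $O_{a_j}(a_j^{2\nu}q^{-\nu})$. By (13) and Lemma 2, $\bar u_i$ and $\bar u_i'$ are therefore of order
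$$q^{-2\nu}\sum_{j>J}a_j^{2\nu}\min\{(h/a_j)^\nu,(h/a_j)^{\nu+\beta}\}\lesssim\varepsilon^2 .\tag{18}$$
The sum is geometric on both sides of $a_j=h$, because $\beta>\nu$.

Finally, by (10), subtracting $\nabla F(\mathbf L(s_i))\cdot\big((\mathbf c^j-\mathbf c^{j-1})\mathbf H(s_i)\big)$ from $B_j-B_{j-1}$ leaves $O_{a_j}(q^\gamma a_j^{2\nu}q^{-\nu})$, with the same support. Summing as in (18) proves the second part of (12). ∎

### Proof of Corollary 1

Let $\theta:\mathbb R^k\to[0,1]$ be smooth, compactly supported and equal to $1$ on $[-M,M]^k$. Define $\tilde\Psi$ by $\partial_1\tilde\Psi=\theta\,\partial_1\Psi+1-\theta$, with $\tilde\Psi=\theta\Psi$ on $\{w_1=0\}$. It is regular and agrees with $\Psi$ on $[-M,M]^k$.

By (1), replacing $\Psi$ with $\tilde\Psi$ changes neither $X$ nor $Y$ unless $\max_{1\le l\le k}\sup_S|W_l|>M$. The probability of that event does not depend on $\lambda$ or $S_R$, and it tends to zero as $M\to\infty$. Theorem 1 thus gives the claim for smooth $f$.

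The POGAMP of a mixture is the mixture of the POGAMPs. The remaining claim follows by convexity and dominated convergence. ∎

### Proof of Theorem 2

The upper bound is Theorem 1. For the lower bounds, keep the notation above and suppose first that $f$ is regular. The symbol $o(\cdot)$ refers to every $L^p$ norm as $q,\varepsilon\to0$, uniformly over the locations. Put
$$w_i=W_1(s_i),\qquad\hat\sigma_i=q^{-\nu}\sigma_{s_i},\qquad\vartheta=(\Psi')^{-2}-1 .$$

**(a) Passage to the Gaussian scale.** Let $\tilde w_i=\Psi^{-1}(Y(s_i))$ if $Y(s_i)\in\Psi([w_i-1,w_i+1])$, and let $\tilde w_i=w_i$ otherwise. The second case forces $|Y(s_i)-X(s_i)|\ge ce^{-C|w_i|}$, whereas $Y(s_i)-X(s_i)=O(q^\nu\varepsilon)$. Since $r\lesssim q^{-d}$, Markov's inequality with a high moment gives
$$d_{TV}(\tilde w,w)\le d_{TV}(Y_R,X_R)+o(\varepsilon^2).\tag{19}$$
In both cases, $\tilde w_i-w_i$ differs from $(Y(s_i)-X(s_i))/\Psi'(w_i)$ by at most $Ce^{C|w_i|}(Y(s_i)-X(s_i))^2$. By (11),
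$$q^{-\nu}(\tilde w_i-w_i)=u_i/\Psi'(w_i)+o(\varepsilon^2).\tag{20}$$

**(b) Covariances.** For $l=0,1$, we claim that
$$\operatorname{Var}(\eta_{i,l}\mid N)=\hat\sigma_i^2+o(\varepsilon^2),\qquad\operatorname{Cov}\big(\eta_{i,l},q^{-\nu}H_l(s_i)\mid N\big)=-\hat\sigma_i^2+o(\varepsilon^2).\tag{21}$$
Take $l=0$. Applied to $F(w)=w_0$, Lemma 3 gives $q^{-\nu}e_i(G)=\eta_{i,0}+o(\varepsilon^2)$, which proves the first formula.

The covariance equals $q^{-2\nu}\sum_{j>J}e_i(K_0^j(\cdot-s_i))$. By the kriging equations, the corresponding sum over all $j\ge0$ is $-\hat\sigma_i^2$. By Lemma 2, the terms with $j\le J$ contribute $O(\varepsilon^{1+\beta/\nu})$. This proves the second formula. Passing to $l=1$ changes both quantities by $O(q^2\varepsilon^2)$, by the last bound in (9) together with (16) and (18).

If $N\cap B(s_i,h)=\emptyset$, testing $e_i$ against $\chi_{s_i,h/2}$ gives $\hat\sigma_i\ge c\varepsilon$. These events are independent, and their probabilities are bounded below because $\lambda(\cdot)\le C_0\lambda$. In particular, $E\hat\sigma_i^2\asymp\varepsilon^2$.

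**(c) A quadratic variation.** Fix a cube $B\subset D$ with side $b$. Arrange its grid points, up to a remainder, in $r_B\asymp(b/\Delta)^d$ disjoint blocks $I$ of $n+1$ consecutive points along the first axis. Let $\alpha_i$ be the coefficients of the $n$-th difference on each block, and define
$$\mathcal D_I(y)=q^{-\nu}\sum_{i\in I}\alpha_iy_i,\qquad T_B(y)=r_B^{-1/2}\sum_I\big(\mathcal D_I(y)^2-E\,\mathcal D_I(w)^2\big).$$
A layer $j\le J$ contributes at most $C(q/a_j)^{2n-2\nu}$ to any covariance of the $\mathcal D_I(w)$. Hence $\mathcal D_I(w)=O(1)$. By (9), two blocks at distance $t$ have covariance at most $C(q/t)^{2n-2\nu}$ in absolute value. These bounds are square summable over the grid, so
$$E\,T_B(w)^2\le C,\qquad\text{with $C$ independent of $B$.}\tag{22}$$

Put $\zeta_I=\sum_{i\in I}\alpha_iu_i/\Psi'(w_i)$ and $M_I=2\mathcal D_I(w)\zeta_I+\zeta_I^2$. By (20),
$$\mathcal D_I(\tilde w)^2-\mathcal D_I(w)^2=M_I+o(\varepsilon^2).$$
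The $M_I$ are $O(\varepsilon)$ and are independent given $\mathcal G$. By (11), the variables $E[M_I\mid\mathcal G]$ are $O(\varepsilon^2)$, and they are independent given $(N,\mathcal F_J)$.

In computing $E[M_I\mid N,\mathcal F_J]$ up to $o(\varepsilon^2)$, we may replace $u_i/\Psi'(w_i)$ by $\eta_{i,1}-\eta_{i,0}/\Psi'(L_1(s_i))$. For the quadratic term, this uses the first part of (12). For the linear term, condition on $\mathcal G$ and use the second part. Given $(N,\mathcal F_J)$, the replacements are centered and depend on $\mathbf H$ only within $B(s_i,2q)$. So (21) gives
$$E[M_I\mid N,\mathcal F_J]=\sum_{i\in I}\alpha_i^2\hat\sigma_i^2\big(-2+1+\Psi'(L_1(s_i))^{-2}\big)+o(\varepsilon^2)=\sum_{i\in I}\alpha_i^2\hat\sigma_i^2\vartheta(w_i)+o(\varepsilon^2).$$
Put $x=\sqrt{r_B}\,\varepsilon^2$. For fixed $B$ we have $x\asymp\rho$ and $\varepsilon^2=o(x)$. Summing over the blocks,
$$T_B(\tilde w)-T_B(w)=\Pi_B+\mathcal E_B+o(x),\qquad\Pi_B=r_B^{-1/2}\sum_I\sum_{i\in I}\alpha_i^2\hat\sigma_i^2\vartheta(w_i),\tag{23}$$
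where $\mathcal E_B=r_B^{-1/2}\sum_I(M_I-E[M_I\mid\mathcal G])$ is $O(\varepsilon)$ and is centered given $\mathcal G$.

**(d) Proof of (i).** Choose $\phi\in C_c^\infty(\mathbb R)$ with $\phi\vartheta\ge0$ and $\phi\vartheta\not\equiv0$, and choose a location $s_{i_0}\in B$. Consider the bounded test function $g(y)=\phi(y_{i_0})\arctan T_B(y)$.

Expand it to second order in the pair $(y_{i_0},T_B(y))$, and condition the linear terms on $\mathcal G$. By (11), (20) and (23),
$$Eg(\tilde w)-Eg(w)=E\left[\frac{\phi(w_{i_0})\Pi_B}{1+T_B(w)^2}\right]+o(x)+O(x^2).$$
By (22), $E[(\phi\vartheta)(w_{i_0})/(1+T_B(w)^2)]$ is bounded below by a positive constant independent of $B$. Also, $\vartheta(w_i)-\vartheta(w_{i_0})=O(b^\gamma)$ for $s_i\in B$. Since $N$ is independent of $w$ and $E\hat\sigma_i^2\asymp\varepsilon^2$, the main term is at least $cx$ once $b$ is fixed small enough.

With (19), this proves $d_{TV}(Y_R,X_R)\ge c\rho$ whenever $r$ is large and $\rho\le\rho_0$, for a small constant $\rho_0$. Here $\varepsilon$ is automatically small, because $\varepsilon^2\asymp\rho/\sqrt r$.

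If $\rho>\rho_0$, double the grid spacing repeatedly until $\rho\le\rho_0$. Discarding locations cannot increase total variation. The final grid has $\rho\ge c\rho_0$, and its cardinality tends to infinity with $\lambda$. This proves (i).

**(e) Proof of (ii).** By passing to subgrids, we may assume that $\rho\to\infty$ and $\rho\le\log\lambda$. Then $q,\varepsilon\to0$. Divide $D$ into $M^d$ congruent closed cubes. Let $\Omega_M$ be the event that, on at least one of them, $\vartheta(W_1)$ has no zero.

By (b) and the law of large numbers, each of these cubes satisfies $\sum_I\sum_{i\in I}\alpha_i^2\hat\sigma_i^2\ge cr_B\varepsilon^2$ with probability tending to one. On a cube where $\vartheta(W_1)$ has no zero, it follows that $|\Pi_B|\ge cx\min_B|\vartheta(W_1)|$.

By (22) and (23), $\max_B|T_B(\tilde w)|\to\infty$ in probability on $\Omega_M$, while $\max_B|T_B(w)|$ is tight. With (19), this gives $\liminf d_{TV}(Y_R,X_R)\ge P(\Omega_M)$. Letting $M\to\infty$,
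$$\liminf d_{TV}(Y_R,X_R)\ge P\big(\Psi'(W_1)\not\equiv1\text{ on }D\big).$$
The truncation in the proof of Corollary 1 extends this inequality to every smooth $f$. Almost surely $W_1(D)$ is an interval of positive length, so the right side equals $1$ when $\{\Psi'=1\}$ has empty interior. ∎

## Appendix B. Examples of $f$ distributions

1. **Copula distributions.** Take any marginal law with a smooth positive density on an open interval, and let $\Psi$ be its quantile function composed with the distribution function of $W_1(s)$. The resulting Gaussian copula family is smooth. Corollary 1 and Theorem 2(ii) thus give the threshold $\lambda\asymp r^{1+d/(4\nu)}$ for Student-$t$, non-normal skew-normal, skew-$t$, gamma and beta marginals.

2. **Log-normal distributions.** The map $\Psi(w)=e^{c_0+c_1w}$, with $c_1>0$, is regular. Theorem 2(i) gives the exact order of the distance.

3. **Gaussian-log-Gaussian distributions.** The model of Palacios and Steel (2006), without a nugget, has $\Psi(w_1,w_2)=c_0+c_1w_1e^{c_2w_2}$ with $c_1>0$. It is regular, so Theorem 1 applies.

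4. **Student-$t$, skew-normal and skew-$t$ distributions.** Let $X=c_0+Z_1^{-1/2}(c_1W_1+c_2Z_2)$ with $c_1>0$, where $Z_1$ is gamma or constant and $Z_2$ is half-normal, both independent of $W_1$. If all locations share $(Z_1,Z_2)$, this is a mixture of regular families, and Corollary 1 applies. If they are drawn independently at each location, Proposition 1 shows that even weak convergence can fail.
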